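# Twins and symmetries: Matchability of an arbitrary graph under Markovian error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a graph stops being matchable to the noisy copy produced by the edgelighter walk of Li, Levin, Zhao and Lyzinski, without any probabilistic model for the graph. Let $d(u,v)$ count the vertices adjacent to exactly one of $u$ and $v$, and let $s$ be the signal-to-noise ratio of a single vertex pair. When the correlation is weak, exact matchability is governed, with the sharp constant, by $\sum_{u\ne v}e^{-s\,d(u,v)/4}$. This holds for every graph once $o(n)$ random seeds are given, and without seeds for every graph that has no approximate automorphisms. For edge-independent noise, the same criterion is the information-theoretic threshold. We also bound the number of mismatched vertices from both sides, for every graph. As consequences, we obtain explicit thresholds for block models, pseudorandom graphs and geometric graphs, and show that no graph remains exactly matchable beyond half the mixing time, to first order.

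## 1 Introduction

Several networks on one set of individuals are often observed together, for instance in neuroscience and the social sciences. Most methods for analyzing them need to know which vertex is which, and graph matching is used to restore this correspondence when it has been lost. A data curator has the opposite aim, and perturbs a network until its vertices cannot be identified. Both need to know how much noise a given network withstands.

Li, Levin, Zhao and Lyzinski [1] posed this question for a Markov chain, the edgelighter walk, which corrupts one vertex pair per step. They proved that an Erdős–Rényi graph is anonymized after $\Theta(n^2\log n)$ steps, the order of the mixing time, and conjectured that the critical edge correlation has order $\sqrt{\log n/n}$. For a block version of the walk, they showed that a small community can be anonymized much sooner. They left open how the anonymization time depends on the structure of a general graph.

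We answer this question for exact matching at weak correlation. Apart from approximate automorphisms, which a vanishing fraction of seeds removes, the threshold is set by swaps of two vertices with similar neighborhoods. It can therefore be computed from the degrees and codegrees. For partial matching we obtain two-sided bounds, which are sharp under a spectral condition.

### 1.1 Notation

Throughout, $G_0$ is a deterministic graph on $[n]$ with adjacency matrix $A$ and rows $a_u$. For symmetric matrices, put $\langle X,Y\rangle=\sum_{u<v}X_{uv}Y_{uv}$ and $\|X\|^2=\langle X,X\rangle$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

For a permutation $\tau$, write $X^\tau_{uv}=X_{\tau(u)\tau(v)}$ and $\Delta_\tau=A^\tau-A$. Let $|\tau|$ be the number of vertices that $\tau$ moves. At most $n^k$ permutations have $|\tau|\le k$.

Entropy and mutual information, in nats, are $H$ and $I$. We fix $\varepsilon\in(0,1)$. The positive constants $c,C$ depend only on $\varepsilon$ and may change between lines. "With high probability" (w.h.p.) refers to $n\to\infty$.

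### 1.2 The Graph Matching Problem

**Definition 1.** Let $R\subset[n]$ be a possibly empty set of *seeds*, and let $\mathfrak S_R$ be the group of permutations fixing each seed. Given a noisy copy $B$ of $A$, the graph matching problem is to maximize $\langle B,A^\tau\rangle$ over $\tau\in\mathfrak S_R$. The graphs are *exactly matchable* if the identity is the only maximizer.

Sharp thresholds have so far been found one model at a time. They are known for correlated Erdős–Rényi graphs [2, 3], Gaussian weights [3, 4], and sparse block models [5, 6]. For geometric graphs with correlated latent positions, the threshold is known up to constants [7]. Related results for planted subgraphs concern recovery of the edge set [8, 9].

The closest work on deterministic graphs is that of Arroyo, Sussman, Priebe and Lyzinski [10]. For independent edge flips, they give a sufficient condition involving a minimum of $\|\Delta_\tau\|^2$ over all permutations of each size. Their conditions for failure do not match it.

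### 1.3 Twins and Approximate Symmetries

Let $d(u,v)=|a_u-a_v|^2$ be the Hamming distance between two neighborhoods, and set
$$D(\tau)=\sum_u d(u,\tau(u)).$$
Relabeling one index of $A$ at a time shows that $\|\Delta_\tau\|^2\le D(\tau)$. An approximate automorphism is a permutation for which the left side is much smaller than the right.

**Definition 2.** The graph $G_0$ is *$\eta$-asymmetric* if $\|\Delta_\tau\|^2\ge\eta D(\tau)$ for all $\tau$.

**Definition 3.** For $x>0$, let $K(x)$ be the matrix with zero diagonal and off-diagonal entries $e^{-x\,d(u,v)/8}$. Define
$$\Sigma(x)=\sum_{u\ne v}e^{-x\,d(u,v)/4},\qquad F(x)=\log\operatorname{per}(I_n+K(x)),\qquad F_-(x)=F(4x)+\frac{\Sigma(x)}{1+\|K(x)\|_{\rm op}},$$
where per denotes the permanent. We call $\Sigma=\|K\|_F^2$ the *twin sum*.

### 1.4 Markov Error Model

**Definition 4** (Edgelighter walk [1]). A walker starts anywhere and jumps to an independent uniform vertex at each step. When it jumps from $u$ to $v\ne u$, the state of the pair $\{u,v\}$ is replaced by an independent $\operatorname{Bern}(q)$ variable. The graph after $t$ steps is $G_t$, with adjacency matrix $A_t$.

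This is the case $1-q_1=q_2=q$ treated in the theorems of [1]. The parameter $q\in(0,1)$ may depend on $n$. Put
$$\bar q=q(1-q),\qquad \rho=e^{-2t/n^2},\qquad \theta=\rho/\bar q,\qquad s=\rho^2/\bar q.$$
*Weak correlation* means $\theta\to0$. For fixed $q$, this says only that $t/n^2\to\infty$.

The *independent noise model* $\mathbb Q_\rho$ is the law of a graph $B$ whose pairs are independent, with means $q+\rho(A_{uv}-q)$. Write $B\preceq B'$ if $B'$ agrees with $A$ wherever $B$ does.

**Lemma 1.** Let $n^2\le t\le4n^2\log n$ and $\rho^\pm=\rho\exp(\pm2n^{-1/3})$. One can couple $A_t$ with $B^\pm\sim\mathbb Q_{\rho^\pm}$ so that $B^-\preceq A_t\preceq B^+$ w.h.p., uniformly in $G_0$, $q$ and $t$.

All proofs are in Section 5.

## 2 Matching an Arbitrary Graph

Theorems 1 and 2 use the following setting. We assume $t\le4n^2\log n$, by which time every pair has been resampled w.h.p. We assume $\theta\to0$, and take any $\eta\to0$ with $\eta/\theta^{2/3}\to\infty$. Finally, one of the following holds.

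- **(a)** $G_0$ is arbitrary, and each vertex is a seed independently with probability $\eta$.
- **(b)** There are no seeds, and $G_0$ is $\eta$-asymmetric.

**Theorem 1.**

1. If $\Sigma((1-\varepsilon)s)\to0$, then w.h.p. $G_0$ and $G_t$ are exactly matchable.
2. If $\Sigma((1+\varepsilon)s)\to\infty$, then w.h.p. they are not.

Both statements also hold for $B\sim\mathbb Q_\rho$. In that model, under the hypothesis of part 2, every estimator recovers a uniform $\pi\in\mathfrak S_R$ from $(A,R,B^\pi)$ with probability $o(1)$.

To express the threshold as a time, suppose that $d_{\min}=\min_{u\ne v}d(u,v)$ is positive. Let $s_*$ solve $\Sigma(s_*)=1$, and put
$$t_*=\frac{n^2}{4}\log\frac1{\bar q\,s_*}.$$

**Corollary 1.** Fix $q$, and suppose that $s_*\to0$ and $s_*d_{\min}\to\infty$. Assume (a) or (b), with $s_*^{1/3}\ll\eta\ll1$. Then w.h.p. the graphs are exactly matchable at time $\lfloor t_*-\varepsilon n^2\rfloor$, and w.h.p. they are not at time $\lceil t_*+\varepsilon n^2\rceil$.

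**Remark 1.** Seeds or asymmetry are needed in part 1, since a graph with well-separated neighborhoods can have automorphisms.

Weak correlation is also needed for transpositions to set the threshold. Take independent noise with $q=1/2$ and fixed $\rho\in(0,1)$. Let $G_0$ be $k$-regular of girth at least five, where $k\sim\kappa\log n$ and
$$\rho\operatorname{artanh}\rho<1/\kappa<-\log(1-\rho^2).$$
Comparing power series shows that this interval is nonempty. By (2) below, a transposition ties or beats the identity with probability at most $(1-\rho^2)^{2k-2}=o(n^{-2})$. However, comparison with the noisy empty graph gives $I(\pi;B^\pi)\le nk\rho\operatorname{artanh}\rho$. By Fano's inequality, the error probability stays bounded away from zero, even with $o(n)$ seeds.

### 2.1 The Number of Mismatched Vertices

Let $N_t$ be the largest $|\tau|$ among the maximizers for $A_t$. Let $\overline N_t\ge N_t$ be the largest $|\tau|$ among the $\tau\in\mathfrak S_R$ that tie or beat the identity. In the terminology of [1], the graphs are *$\beta$-matchable* if $\overline N_t<n^\beta$ w.h.p., and *$\beta$-anonymized* if $N_t>n^\beta$ w.h.p.

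**Theorem 2.** Uniformly over integers $k\ge0$,
$$\mathbb P(\overline N_t>k)\le\frac{C\,F((1-\varepsilon)s)}{1+\eta k}+o(1),\qquad \mathbb P(N_t\le k)\le n^{2k}e^{-cF_-((1+\varepsilon)s)}+o(1).$$
The second bound, and with it part 2 of Theorem 1, also holds for every graph without seeds.

Take $\eta=n^{-o(1)}$. The graphs are then

- $\beta$-matchable if $F((1-\varepsilon)s)\le n^{\beta-\varepsilon}$;
- $\beta$-anonymized if $F(4(1+\varepsilon)s)\ge n^{\beta+\varepsilon}$.

A factor of four in $s$ amounts to fewer than $0.35n^2$ steps. If $\|K((1-\varepsilon)s)\|_{\rm op}\le1/2$, Lemma 2 below removes this factor. The two conditions can then be replaced by $\Sigma((1-\varepsilon)s)\le n^{\beta-\varepsilon}$ and $\Sigma((1+\varepsilon)s)\ge n^{\beta+\varepsilon}$.

### 2.2 Why Pairs Decide

A plain union bound does not prove Theorem 1. Even for Erdős–Rényi graphs it loses a factor of two on permutations that move most vertices. In [3], this loss is repaired using the randomness of the graph.

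We instead bound the entropy of a random wrong answer $\sigma$ from both sides. Both bounds use the following quantity, defined for a doubly stochastic matrix $P$:
$$\mathcal B(P)=\min_{O\text{ orthogonal}}\ \sum_{u,v}P_{uv}|a_u-a_vO|^2.$$
It measures how far $P$ moves the rows of $A$ after the best global rotation has been removed.

**Lemma 2.** Let $x>0$.

1. If $\|K(x)\|_{\rm op}\le1/2$, then $F(x)\le\Sigma(x)$.
2. $\sum_u\log\sum_ve^{-x\,d(u,v)/4}\le2F(x)$.
3. If $\sigma$ is a random permutation and $P_{uv}=\mathbb P(\sigma(u)=v)$, then
$$H(\sigma)\le\tfrac x8\mathcal B(P)+F(x),\qquad \sum_uH(\sigma(u))\le\tfrac x4\mathbb ED(\sigma)+2F(x).$$

Suppose that one observation is a noisy copy of both $A$ and $A^\sigma$. We show that, after conditioning on a few values of $\sigma$, this requires entropy at least about $\frac s8\mathcal B(P)$. The constant $1/8$ agrees with that in Lemma 2, which leads to the following bound.

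**Proposition 1.** Let $\theta\le c$. Suppose that a random graph $B$ and a random permutation $\sigma$ are coupled so that $B$ and $B^{\sigma^{-1}}$ both have law $\mathbb Q_\rho$. Then
$$H(\sigma)\le C\theta^{2/3}s\,\mathbb ED(\sigma)+CF((1-\varepsilon)s).$$

**Proposition 2.** For every graph, if $\theta\le c$ and $B\sim\mathbb Q_\rho$, then
$$\mathbb E\log\sum_{\tau:\ \langle B,\Delta_\tau\rangle\ge0}\exp\Big(cs\|\Delta_\tau\|^2-C\theta^{2/3}sD(\tau)\Big)\le CF((1-\varepsilon)s).$$

Proposition 2 uses no seeds. When $\Sigma((1-\varepsilon)s)\to0$, it shows that w.h.p. every permutation that ties or beats the identity satisfies $\|\Delta_\tau\|^2\le C\theta^{2/3}D(\tau)$. Thus near-twins and approximate automorphisms are the only obstructions.

For the converse, a superscript $R$ on a quantity from Definition 3 means that the rows and columns of $K$ indexed by $R$ have been deleted.

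**Proposition 3.** Let $R$ be deterministic, $\theta\le c$ and $x\ge(1+\varepsilon)s$. The optimal probability $p_*$ of recovering a uniform $\pi\in\mathfrak S_R$ from $B^\pi$, where $B\sim\mathbb Q_\rho$, satisfies $p_*\le e^{-cF_-^R(x)}$. For the edgelighter with $t\le4n^2\log n$,
$$\mathbb P(N_t\le k)\le n^{2k}e^{-cF_-^R(x)}+o(1).$$

## 3 Loss of Matchability Before Mixing for Structured Graphs

In this section $q$ is fixed. We begin with a bound that no graph exceeds.

**Corollary 2.** Every graph is w.h.p. not exactly matchable, whether unseeded or seeded as in (a), when
$$\frac{n^2}4\log\frac{n}{16\bar q\log n}+\varepsilon n^2\le t\le4n^2\log n.$$
The mixing time of the edgelighter walk is at least $(\frac12-o(1))n^2\log n$.

For a particular family, finding the threshold now only requires evaluating the twin sum.

**Corollary 3.** Corollary 1 applies to the following graphs (w.h.p., when they are random).

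1. *Block models, without seeds.* Take a fixed number of communities, of sizes $n_i\ge2$, with fixed edge probabilities $\Lambda_{ij}\in(0,1)$. Then
$$s_*\sim\max_i\frac{4\log n_i}{\sum_jn_j\Lambda_{ij}(1-\Lambda_{ij})}.$$
2. *Pseudorandom graphs, with $o(n)$ seeds.* If $d(u,v)\sim\bar d\gg\log n$ uniformly over pairs, then $s_*\sim8\log n/\bar d$. Paley graphs have $\bar d=n/2$ and attain the bound of Corollary 2.
3. *Geometric graphs, with $o(n)$ seeds.* Take $n$ independent uniform points on a sphere of dimension $\lfloor\alpha\log n\rfloor$, with $\alpha>0$ fixed. Join two points if their inner product is positive. Then
$$s_*\sim\frac{4\pi\log n}{n}\max_{0<\phi\le\pi/2}\frac{2+\alpha\log\sin\phi}{\phi}.$$

With one community and $q=\Lambda_{11}$, part 1 gives the critical correlation $2\sqrt{\log n/n}$ for exact matchability. This has the order conjectured in [1], and the constant found in [3] for independent noise.

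## 4 Conclusion and Discussion

At weak correlation, the exact matching threshold of a graph is determined by the distances between its neighborhoods, once approximate symmetries are excluded. Since $4\log2\le s_*d_{\min}\le8\log n$, for fixed $q$ we have
$$t_*=\tfrac14n^2\log d_{\min}+O(n^2\log\log n).$$
The closest pair of neighborhoods thus determines, to first order, how far ahead of mixing exact matchability is lost.

Several questions remain. We do not close the factor of four in Theorem 2 outside the spectral condition. For the edgelighter, our converse concerns the graph matching problem, as in [1]; we prove it for all estimators only under independent noise. We do not treat the block edgelighter. Finally, although the threshold is easy to compute, we give no efficient algorithm that attains it.

## References

[1] Z. Li, K. D. Levin, Z. Zhao, V. Lyzinski. Matching and mixing: Matchability of graphs under Markovian error. arXiv:2601.20020.

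[2] D. Cullina, N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

[3] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.

[4] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295.

[5] M. Z. Rácz, A. Sridhar. Correlated stochastic block models: Exact graph matching with applications to recovering communities. NeurIPS, 2021.

[6] N. Fraiman, M. Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832.

[7] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs II: Information-theoretic limits. arXiv:2612.38487.

[8] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.

[9] Z. Hou, J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

[10] J. Arroyo, D. L. Sussman, C. E. Priebe, V. Lyzinski. Maximum likelihood estimation and graph matching in errorfully observed networks. arXiv:1812.10519.

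[11] P. Diaconis, W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. Rend. Sem. Mat. Univ. Politec. Torino, 1991.

[12] M. Marcus, M. Newman. Inequalities for the permanent function. Ann. of Math., 1962.

[13] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[14] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[15] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[16] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. arXiv:1611.03888.

[17] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., vol. 2.

## 5 Appendix

We first record some facts about $\mathbb Q_\rho$ for small $\theta$. Its two edge probabilities are $p_0=q-\rho q$ and $p_1=p_0+\rho$. Every $p\in[p_0,p_1]$ has $|p(1-p)-\bar q|\le\theta\bar q$. Hence
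$$\lambda:=\log\frac{p_1(1-p_0)}{p_0(1-p_1)}=\theta(1+O(\theta)),\qquad z:=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}=e^{-\frac s8(1+O(\theta))}.\tag{1}$$
The entries of $\Delta_\tau$ sum to zero, and $\langle A,\Delta_\tau\rangle=-\frac12\|\Delta_\tau\|^2$. The likelihood ratio of a noisy copy of $A^\tau$ against a noisy copy of $A$ is $L_\tau=e^{\lambda\langle B,\Delta_\tau\rangle}$. Therefore
$$\mathbb P(\langle B,\Delta_\tau\rangle\ge0)\le\mathbb E\sqrt{L_\tau}=z^{\|\Delta_\tau\|^2}.\tag{2}$$
We will also use the Gibbs inequality $H(T)\le\mathbb Ef(T)+\log\sum_je^{-f(j)}$.

### 5.1 Proof of Lemma 1

We use the stack representation of a walk [11]. Each vertex holds a stack of independent uniform vertices, and its $i$-th departure goes to the $i$-th entry.

The number $\nu_u$ of departures from $u$ by time $t$ is within one of a $\operatorname{Bin}(t-1,1/n)$ variable. Let $\nu_u^\pm$ be independent Poisson variables with means $t/n\mp n^{2/3}$. By Chernoff bounds, $\nu_u^+\le\nu_u\le\nu_u^-$ for all $u$, except with probability $n\exp(-\Omega(n^{1/3}/\log n))$.

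Let $\mathcal U$ and $\mathcal U^\pm$ be the sets of pairs unused by the first $\nu_u$ and $\nu_u^\pm$ entries of the stacks, respectively. On the event above, $\mathcal U^-\subset\mathcal U\subset\mathcal U^+$. By Poisson splitting, pairs belong to $\mathcal U^\pm$ independently with probability $\rho^\pm$.

Take one independent array of $\operatorname{Bern}(q)$ variables. Define $B^-,A_t,B^+$ to equal $A$ on $\mathcal U^-,\mathcal U,\mathcal U^+$ respectively, and to equal this array elsewhere. They have the required laws and order. ∎

### 5.2 Proof of Lemma 2

(1) The permanent is a sum over families of disjoint cycles. Dropping disjointness gives
$$F\le\sum_{k\ge2}\frac{\operatorname{Tr}K^k}k\le\frac\Sigma2\sum_{k\ge2}\|K\|_{\rm op}^{k-2}\le\Sigma.$$

(2) Each permutation of $[u]$ arises uniquely from a permutation $\tau$ of $[u-1]$, either by fixing $u$ or by inserting it between some $v$ and $\tau(v)$. By the triangle inequality, insertion increases $D$ by at most $2d(u,v)$. Thus $F\ge\sum_u\log(1+\sum_{v<u}K_{uv}^2)$. Add the same bound for the reversed order, and use $(1+a)(1+b)\ge1+a+b$.

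(3) For any orthogonal $O$, the Gibbs inequality gives
$$H(\sigma)\le\frac x8\sum_{u,v}P_{uv}|a_u-a_vO|^2+\log\operatorname{per}\big(e^{-x|a_u-a_vO|^2/8}\big)_{u,v}.$$
The Marcus–Newman inequality [12] states that vectors $f_u,g_v$ in a Hilbert space satisfy
$$\big(\operatorname{per}(f_u\cdot g_v)\big)^2\le\operatorname{per}(f_u\cdot f_v)\operatorname{per}(g_u\cdot g_v).$$
The Gaussian kernel is positive definite and rotation invariant, so the permanent above is at most $e^{F(x)}$. The second bound follows from the Gibbs inequality for each $\sigma(u)$ and part 2. ∎

### 5.3 Two Matrix Lemmas

The next inequality is the source of the sharp constant.

**Lemma 3.** Let $\iota_0,\iota_1$ be linear isometries from $\mathbb R^n$ into a Euclidean space, and let $y$ be a symmetric operator on that space. Put $P=\iota_0^*\iota_1$ and $M_i=\iota_i^*y\iota_i$. Then
$$\|M_0\|_F^2+\|M_1\|_F^2-\|M_0PM_1\|_*\le\|y\|_F^2.$$

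*Proof.* By adding a small multiple of the identity to $y$ and using continuity, we may assume that both $M_i$ are invertible.

Let $\omega=\|M_0PM_1\|_*$. The singular value decomposition gives $M_0PM_1=E_0E_1^T$ with $\|E_i\|_F^2=\omega$. Put $J_i=M_i^{-1}E_i$ and $X_i=J_iJ_i^T$. Then $P=J_0J_1^T$ and $\operatorname{Tr}(M_iX_iM_i)=\omega$. For symmetric $T_0,T_1$,
$$2\operatorname{Tr}(T_0PT_1P^T)=2\operatorname{Tr}\big((J_0^TT_0J_0)(J_1^TT_1J_1)\big)\le\sum_i\operatorname{Tr}(T_iX_iT_iX_i).$$
Expanding $\|y-\sum_i\iota_iT_i\iota_i^*\|_F^2\ge0$ therefore gives
$$\|y\|_F^2\ge\sum_i\Big[2\operatorname{Tr}(M_iT_i)-\|T_i\|_F^2-\operatorname{Tr}(T_iX_iT_iX_i)\Big].$$
Work in an eigenbasis of $X_i$, with eigenvalues $x_j\ge0$, and choose $(T_i)_{jk}=(M_i)_{jk}/(1+x_jx_k)$. Since $\frac{ab}{1+ab}\le\frac{\sqrt{ab}}2\le\frac{a+b}4$, the $i$-th bracket is
$$\sum_{j,k}\frac{(M_i)_{jk}^2}{1+x_jx_k}\ge\sum_{j,k}(M_i)_{jk}^2\Big(1-\frac{x_j+x_k}4\Big)=\|M_i\|_F^2-\frac\omega2.\qquad∎$$

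Now let $P$ be doubly stochastic. For a function $f(u,v;u',v')$, write
$$\nu_P(f)=\sum_{u,v,u',v'}P_{uv}P_{u'v'}f,\qquad |f|^2=\nu_P(f^2).$$
For a matrix $X$, let $U_0X$ and $U_1X$ be the functions $X_{uu'}$ and $X_{vv'}$. Put $\Delta=U_1A-U_0A$ and $\mathcal D=\sum_{u,v}P_{uv}d(u,v)$. Changing one index at a time gives $|\Delta|^2\le2\mathcal D$.

**Lemma 4.** There are symmetric matrices $S_0,S_1$, with entries bounded by $1/(2\varepsilon)$ in absolute value, such that $\mathcal N:=\|S_0\|_F^2+\|S_1\|_F^2\le4\mathcal D/\varepsilon^2$ and the function
$$\psi=\tfrac14\Delta^2+\Delta\,(U_1S_1-U_0S_0)-(U_0S_0+U_1S_1)^2$$
satisfies
$$\Psi:=\nu_P(\psi)-\varepsilon\mathcal N\ge\frac{\mathcal B(P)}{2(1+\varepsilon)}.$$

*Proof.* Let $(S_0,S_1)$ maximize the strictly concave quadratic $\Psi$. By uniqueness, both matrices are symmetric. Put $\xi=U_0S_0+U_1S_1$. The first-order conditions and the maximum value are
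$$U_0^*(\xi+\tfrac12\Delta)=-\varepsilon S_0,\qquad U_1^*(\xi-\tfrac12\Delta)=-\varepsilon S_1,\qquad \Psi=\tfrac14|\Delta|^2+|\xi|^2+\varepsilon\mathcal N.\tag{3}$$

The $U_i$ are isometries whose adjoints are averaging operators. Hence the largest absolute entry $m$ of $S_0,S_1$ satisfies $(1+\varepsilon)m\le m+\frac12$. Comparison with $S_0=S_1=0$ gives $\varepsilon\mathcal N\le|\Delta|\sqrt{2\mathcal N}$. These two facts give the stated size bounds.

Let $\mathcal H$ be the $L^2$ space of pairs $(u,v)$ with weights $P_{uv}$. Define $\iota_0f(u,v)=f(u)$ and $\iota_1f(u,v)=f(v)$. These are isometries with $\iota_0^*\iota_1=P$. Viewing functions of four indices as kernels of operators on $\mathcal H$, we have $U_iX=\iota_iX\iota_i^*$, and $|\cdot|$ is the Frobenius norm.

For symmetric $X,X'$, define $b(X,X')\ge0$ by
$$b(X,X')^2=\min_O\|\iota_0X-\iota_1X'O\|_F^2=\|X\|_F^2+\|X'\|_F^2-2\|XPX'\|_*.$$
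Then $b(A,A)^2=\mathcal B(P)$, and $b$ is 1-Lipschitz in each argument.

Take $y=\frac12(U_0A+U_1A)+\xi$. By (3), $M_i=U_i^*y=A-\varepsilon S_i$. Also, $U_iM_i$ is the orthogonal projection of $y$ onto the range of $U_i$. Lemma 3 gives
$$b(M_0,M_1)^2\le\sum_i\big(|y|^2-\|M_i\|_F^2\big)=\sum_i|y-U_iM_i|^2\le\sum_i|y-U_iA|^2=2\Psi-2\varepsilon\mathcal N.$$
By the Lipschitz property and Cauchy–Schwarz,
$$\sqrt{\mathcal B(P)}\le\sqrt{2\Psi-2\varepsilon\mathcal N}+\varepsilon\sqrt{2\mathcal N}\le\sqrt{2(1+\varepsilon)\Psi}.\qquad∎$$

### 5.4 Proof of Proposition 1

Write $\mathcal E=\mathbb ED(\sigma)$, $F=F((1-\varepsilon)s)$, $\Gamma=s\mathcal E+F$ and $\delta=\theta^{2/3}$. Note that $s\le\delta^3$. By Lemma 2, $h:=\sum_uH(\sigma(u))\le2\Gamma$.

**Step 1: a selection bound.** We use a standard estimate for the bias of a data-dependent choice; compare [13]. Let $Z$ be a centered sample from $\mathbb Q_\rho$. Let $T$ be a finitely valued variable, coupled arbitrarily with $Z$, and let $X_T$ be a symmetric matrix determined by $T$, with entries bounded by $m$. Then
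$$\theta\,\mathbb E\langle Z,X_T\rangle\le H(T)+\tfrac s2e^{(m+1)\theta}\,\mathbb E\|X_T\|^2.\tag{4}$$
Indeed, let $Q_j=\theta\langle Z,X_j\rangle-\frac s2e^{(m+1)\theta}\|X_j\|^2$. The inequality $e^a\le1+a+\frac12a^2e^{|a|}$ gives $\mathbb Ee^{Q_j}\le1$. If $p$ is the law of $T$, then $\mathbb E[p(T)e^{Q_T}]\le\sum_jp(j)\mathbb Ee^{Q_j}\le1$. Jensen's inequality gives (4).

**Step 2: pinning.** We follow the pinning argument of [14, 15]. For $Q\subset[n]$, put
$$\mathcal J(Q)=\sum_{u,u'}I\big(\sigma(u);\sigma(u')\,\big|\,\sigma|_Q\big),$$
including the terms $u=u'$. Let $Q_x$ contain each vertex independently with probability $1-e^{-x}$. Then
$$\frac{d}{dx}\,\mathbb E\sum_uH\big(\sigma(u)\,\big|\,\sigma|_{Q_x}\big)=-\mathbb E\mathcal J(Q_x).$$
For $x$ uniform on $[0,\delta]$, we obtain $\mathbb E\mathcal J(Q_x)\le h/\delta$. Subadditivity gives $\mathbb EH(\sigma|_{Q_x})\le\delta h$. Hence there is a deterministic $Q$ such that $W=\sigma|_Q$ satisfies
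$$H(W)\le2\delta h,\qquad \mathcal J(Q)\le2h/\delta.\tag{5}$$

Let $P_{uv}=\mathbb P(\sigma(u)=v\mid W)$, and take $S_0,S_1,\psi$ from Lemma 4. These are functions of $W$. We have $\mathbb E\mathcal N\le C\mathcal E$ and $\mathbb E\nu_P(|\psi|)\le C\mathcal E$. Moreover, $\psi$ is bounded pointwise by a constant $m_\varepsilon$.

**Step 3: testing both explanations of $B$.** Let $Z_0$ and $Z_1$ be the centered versions of $B$ and $B^{\sigma^{-1}}$. Then $Z_0-Z_1^\sigma=\rho\Delta_\sigma$. Put $X_\pm=\pm\frac12\Delta_\sigma+S_0+S_1^\sigma$. Expanding gives
$$\langle Z_0,X_+\rangle+\langle Z_1^\sigma,X_-\rangle=\tfrac\rho2\|\Delta_\sigma\|^2+\rho\langle\Delta_\sigma,S_1^\sigma-S_0\rangle+2\sum_i\langle Z_i,S_i\rangle,$$
$$\|X_+\|^2+\|X_-\|^2=\tfrac12\|\Delta_\sigma\|^2+2\|S_0+S_1^\sigma\|^2.$$
The second expression has mean at most $C\mathcal E$. Apply (4), with $T=\sigma$, to $(Z_0,X_+)$ and to $(Z_1,X_-^{\sigma^{-1}})$. Adding the results and using $\theta\rho=s$, we get
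$$2H(\sigma)\ge\frac s2\,\mathbb E\sum_{u,u'}\psi(u,\sigma(u);u',\sigma(u'))+2\theta\sum_i\mathbb E\langle Z_i,S_i\rangle-C\theta s\mathcal E.\tag{6}$$
The terms $u=u'$ may be included because they are nonpositive.

Next apply (4), with $T=W$, to $(Z_i,-\frac\varepsilon2S_i)$. Since $\|S_i\|^2\le\frac12\|S_i\|_F^2$, for small $\theta$ this yields
$$2\theta\sum_i\mathbb E\langle Z_i,S_i\rangle\ge-\frac8\varepsilon H(W)-\frac{s\varepsilon}2\mathbb E\mathcal N.\tag{7}$$

**Step 4: passing to the product law.** Let $\mu,\nu$ be probability measures. Apply the Donsker–Varadhan inequality to $-\delta\psi/m_\varepsilon$, and use $e^{-a}\le1-a+a^2$ for $|a|\le1$. This gives
$$\mu(\psi)\ge\nu(\psi)-\delta\,\nu(|\psi|)-\frac{m_\varepsilon}{\delta}\operatorname{KL}(\mu\|\nu).$$
For each $u,u'$, take $\mu$ to be the law of $(\sigma(u),\sigma(u'))$ given $W$, and $\nu$ the product of its marginals. Summing and averaging, we find
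$$\mathbb E\sum_{u,u'}\psi(u,\sigma(u);u',\sigma(u'))\ge\mathbb E\nu_P(\psi)-C\delta\mathcal E-C\mathcal J(Q)/\delta.$$
Combine this with (5)–(7), Lemma 4 and $s\le\delta^3$ to obtain
$$H(\sigma)\ge\frac{s}{8(1+\varepsilon)}\mathbb E\mathcal B(P)-C\delta\Gamma.$$

On the other hand, Lemma 2, applied conditionally on $W$, gives
$$H(\sigma)\le H(W)+\frac{(1-\varepsilon)s}8\mathbb E\mathcal B(P)+F.$$
Eliminating $\mathbb E\mathcal B(P)$ leaves $\varepsilon^2H(\sigma)\le C\delta\Gamma+F$. ∎

### 5.5 Proof of Proposition 2

We add weak side information and compare the truth with a posterior sample, as is common in Bayesian inference; see, for example, [16].

Let $\pi$ be a uniform permutation, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^n$. For some $r>0$, observe $B^\pi$ and the vectors $\sqrt r\,a_{\pi(i)}+g_{\pi(i)}$. The posterior odds of $\tau\pi$ against $\pi$ are
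$$\exp\Big(\lambda\langle B,\Delta_\tau\rangle+\sqrt r\,\Xi(\tau)-\tfrac r2D(\tau)\Big),\qquad \Xi(\tau)=\sum_ug_u\cdot(a_{\tau(u)}-a_u).$$
Here $\Xi(\tau)$ is centered Gaussian with variance $D(\tau)$.

Let $\pi'$ be a posterior sample and $\sigma=\pi'\pi^{-1}$. Given the observations, $\pi$ and $\pi'$ are exchangeable. Hence $(B,\sigma)$ satisfies the hypothesis of Proposition 1.

Exchangeability also shows that the Gaussian part of the log-odds at $\tau=\sigma$ has mean zero, so $\sqrt r\,\mathbb E\Xi(\sigma)=\frac r2\mathbb ED(\sigma)$. The argument for (4) gives $\frac{\sqrt r}2\mathbb E\Xi(\sigma)\le H(\sigma)+\frac r8\mathbb ED(\sigma)$. Therefore
$$\tfrac r8\,\mathbb ED(\sigma)\le H(\sigma).$$

Take $r=16C\theta^{2/3}s$, with $C$ from Proposition 1. That proposition then gives $H(\sigma)\le2CF((1-\varepsilon)s)$. The posterior entropy of $\pi$ equals the entropy of $\pi'$ given $\pi$ and the observations, so it is at most $H(\sigma)$. In other words,
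$$\mathbb E\log\sum_\tau\exp\Big(\lambda\langle B,\Delta_\tau\rangle+\sqrt r\,\Xi(\tau)-\tfrac r2D(\tau)\Big)\le CF((1-\varepsilon)s).\tag{8}$$

Now let $b=\varepsilon/8$. Form $\tilde B$ by replacing each entry of $B$, independently with probability $b$, by a Bernoulli variable of mean $q-\rho(A_{uv}-q)$. This mean lies in $[0,1]$ since $\theta\le1$. Then $\tilde B\sim\mathbb Q_{(1-2b)\rho}$, and
$$\mathbb E[\langle\tilde B,\Delta_\tau\rangle\mid B]=(1-b)\langle B,\Delta_\tau\rangle+\tfrac{b\rho}2\|\Delta_\tau\|^2.$$
Apply (8) to $\tilde B$, with $\varepsilon/2$ in place of $\varepsilon$. Its right side is at most $CF((1-\varepsilon)s)$, because $(1-\varepsilon/2)(1-2b)^2\ge1-\varepsilon$.

The function $\log\sum\exp$ is convex, so we may average $\tilde B$ and the $g_u$ inside the exponent, conditionally on $B$. Finally, discard the terms with $\langle B,\Delta_\tau\rangle<0$ and use (1). ∎

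### 5.6 Proof of Proposition 3

In this proof, permutations lie in $\mathfrak S_R$, the vertices $u,v,w$ are not seeds, and we drop the superscript $R$. Let $Y=B^\pi$, and let $\mu$ be the posterior law of $\pi$. Put
$$\Phi=-\log\mu(\pi)=\log\sum_\tau L_\tau,$$
so that $H(\pi\mid Y)=\mathbb E\Phi$. Steps 1 and 2 show that $H(\pi\mid Y)\ge cF_-(x)$.

**Step 1: the permanent.** By convexity, $\|\Delta_\tau\|^2\le D(\tau)$ and (1),
$$\mathbb E\Phi\ge\log\sum_\tau e^{-\lambda\rho\|\Delta_\tau\|^2/2}\ge F(4x).$$

**Step 2: the twin sum.** Second moments over transpositions are used for random graphs in [3, 4]. We need a weighted version. Let $K=K(x)$ and $\gamma=x/8+\log z$. By (1), $\gamma\ge\varepsilon s/16$. Write $L_{uv}$ for the likelihood ratio of the transposition $(uv)$, and define
$$\omega_{uv}=e^{-3/\varepsilon-2\gamma d(u,v)},\qquad f_{uv}=\min\big(\omega_{uv}\sqrt{L_{uv}},\,L_{uv},\,1\big).$$

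We have $\log L_{uv}=\lambda\sum_{j\ne u,v}(A_{vj}-A_{uj})(B_{uj}-B_{vj})$. Under the law tilted by $\sqrt{L_{uv}}$, this sum has mean zero and variance at most $3s\,d(u,v)$. Since $(2\log\omega_{uv})^2\ge6s\,d(u,v)$, Chebyshev's inequality shows that $f_{uv}=\omega_{uv}\sqrt{L_{uv}}$ with tilted probability at least $1/2$. By (2),
$$\mathbb Ef_{uv}\ge\tfrac12\omega_{uv}z^{2d(u,v)}=cK_{uv}^2.\tag{9}$$

For distinct $u,v,w$, each $j\notin\{u,v,w\}$ contributes to $\mathbb E\sqrt{L_{uv}L_{uw}}$ the factor
$$z^{|A_{vj}-A_{wj}|+|A_{uj}-A_{vj}|+|A_{uj}-A_{wj}|}.$$
The three terms in the exponent come from $B_{uj}$, $B_{vj}$ and $B_{wj}$, respectively. The remaining values of $j$ cost a factor of at most $e^\lambda z^{-9}\le2$. Applying the triangle inequality to the weights $\omega$, we obtain
$$\mathbb Ef_{uv}f_{uw}\le2K_{uv}K_{uw}K_{vw}.\tag{10}$$

Given $Y$, regard $f_{uv}$ and $X_u=\sum_{v>u}f_{uv}$ as functions of $\pi$. The product $\mu(\pi)f_{uv}(\pi)$ is invariant under $\pi\mapsto(uv)\pi$. For fixed $u$, move from $\pi$ to $(uv)\pi$, where $v>u$, with probability
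$$\frac{f_{uv}(\pi)}{1+X_u(\pi)+X_u((uv)\pi)},$$
and otherwise stay. This step is reversible for $\mu$. Let $m_u$ be the overall probability of moving.

A move changes $\pi^{-1}(u)$ and preserves $\pi^{-1}(w)$ for all $w<u$. So any guess of $\pi^{-1}(u)$ from $Y$ and these earlier values fails with probability at least $m_u/2$. Conditional entropy is at least the optimal error probability, and the chain rule gives $H(\pi\mid Y)\ge\frac12\sum_um_u$.

Let $\chi=\sum_u\mathbb EX_u$. By (9), $\chi\ge c\Sigma(x)$. Cauchy–Schwarz, the invariance above and (10) give
$$\sum_um_u\ge\frac{\chi^2}{\chi+2\sum_u\mathbb EX_u^2}\ge\frac{\chi^2}{3\chi+4\operatorname{Tr}K^3}\ge\frac{c\,\Sigma(x)}{1+\|K\|_{\rm op}},$$
where the last step uses $\operatorname{Tr}K^3\le\|K\|_{\rm op}\Sigma(x)$.

**Step 3: from entropy to success probability.** We use a tensorization argument in the spirit of [17]. Let primes refer to the channel with
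$$p_1'=p_1+\varepsilon\rho/12,\qquad p_0'=p_0-\varepsilon\rho/12.$$
This is again an independent noise model. For small $\theta$, it has $s'\le(1+\varepsilon/2)s$ and $\lambda\le\lambda'\le2\theta$. Since $x\ge(1+\varepsilon/3)s'$, Steps 1 and 2 give $\mathbb E'\Phi'\ge cF_-(x)$.

Changing one entry of $B$ from agreement with $A$ to disagreement increases $\Phi'$ by some $y\in[0,2\theta]$. Let $a=\varepsilon/24$. Integrating over this entry alone,
$$\log\mathbb Ee^{-a\Phi'}\le-a\mathbb E\Phi'+a^2\bar qy^2\le-a\big(\mathbb E\Phi'-\varepsilon\rho y/12\big)=-a\mathbb E'\Phi'.$$
Partial averages of $\Phi'$ also have increments in $[0,2\theta]$. We may therefore iterate over all entries to get $\mathbb Ee^{-a\Phi'}\le e^{-a\mathbb E'\Phi'}$.

Monotonicity of $\ell^p$ norms gives $\Phi\ge(\lambda/\lambda')\Phi'\ge a\Phi'$. Hence
$$p_*^2=\big(\mathbb E\max_\tau\mu(\tau)\big)^2\le\mathbb E\sum_\tau\mu(\tau)^2=\mathbb Ee^{-\Phi}\le e^{-cF_-(x)}.$$

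**Step 4: the edgelighter.** Use the coupling of Lemma 1, and let $p_*^+$ be the optimal success probability at $\rho^+$. For large $n$, Step 3 with $\varepsilon/2$ gives $p_*^+\le e^{-cF_-(x)}$.

Let $\mathcal M_\tau$ be the set of graphs for which $\tau$ is a maximizer and there are at most $n^k$ maximizers. Let $B_{[\tau]}$ equal $B^-$ on the support of $\Delta_\tau$, and $B^+$ elsewhere.

Suppose that the coupling succeeds, that $N_t\le k$, and that $\tau$ is a maximizer for $A_t$. Then $B_{[\tau]}$ agrees with $A^\tau$ wherever $A_t$ does. Passing from $A_t$ to $B_{[\tau]}$ can thus only increase the lead of $\tau$ over any other permutation. Consequently $B_{[\tau]}\in\mathcal M_\tau$.

Now fix $\tau$. Choosing a uniform maximizer is an estimator, so $\mathbb P((B^+)^\tau\in\mathcal M_\tau)\le n^kp_*^+$. The laws of $B_{[\tau]}$ and $(B^+)^\tau$ are product measures that differ on $\|\Delta_\tau\|^2$ pairs. The density of the first with respect to the second has second moment at most $(1+2s)^{\|\Delta_\tau\|^2}$. By Cauchy–Schwarz, and separately by (2),
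$$\mathbb P(B_{[\tau]}\in\mathcal M_\tau)\le\min\Big\{e^{s\|\Delta_\tau\|^2}(n^kp_*^+)^{1/2},\ e^{-s\|\Delta_\tau\|^2/9}\Big\}\le(n^kp_*^+)^{1/20}.$$
Summing over $|\tau|\le k$ completes the proof. ∎

### 5.7 Proofs of Theorems 1 and 2

**The upper bound in Theorem 2.** On the event of Lemma 1, every permutation that ties or beats the identity for $A_t$ also does so for $B^-$. After adjusting $\varepsilon$, it suffices to treat $B\sim\mathbb Q_\rho$. Write $x=(1-\varepsilon)s$ and $F=F(x)$.

In case (a), let $d_R(u,v)$ count the seeds adjacent to exactly one of $u,v$, and put
$$\zeta=\sum_u\max_v\big(\tfrac\eta2d(u,v)-d_R(u,v)\big).$$
Since $d_R(u,v)\sim\operatorname{Bin}(d(u,v),\eta)$ and $\eta\ge2s$ for large $n$, Jensen's inequality and Lemma 2 give
$$\mathbb E\zeta\le\sum_u\log\sum_ve^{-\eta d(u,v)/8}\le2F.$$
Counting only pairs that contain a seed shows that $\|\Delta_\tau\|^2\ge\frac\eta2D(\tau)-\zeta$ for all $\tau\in\mathfrak S_R$. In case (b), this holds with $\zeta=0$.

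Let $\mathcal C=\{\tau\in\mathfrak S_R:\langle B,\Delta_\tau\rangle\ge0\}$, which contains the identity. As $\eta\gg\theta^{2/3}$, Proposition 2 implies
$$\mathbb E\log\sum_{\tau\in\mathcal C}e^{c\eta sD(\tau)}\le CF.$$
Hence $\mathbb P(|\mathcal C|>1)\le CF$ and $\mathbb E\max_{\mathcal C}sD(\tau)\le CF/\eta$.

Since $a+\log(1+e^{-a})\ge\log2$ for $a\ge0$, part 2 of Lemma 2 gives $|\tau|\log2\le\frac x4D(\tau)+2F$. Thus $\mathbb E\max_{\mathcal C}|\tau|\le CF/\eta$. Markov's inequality and the bound on $\mathbb P(|\mathcal C|>1)$ give the claim.

**The lower bound in Theorem 2.** Without seeds, this is Proposition 3. In case (a), we show that deleting the seeds changes little.

For any $x$, Markov's inequality gives $\Sigma^R(x)\ge\Sigma(x)/2$ w.h.p., and always $\|K^R\|_{\rm op}\le\|K\|_{\rm op}$.

For the permanent, let $x=4(1+\varepsilon/2)s$ and $x'=4(1+\varepsilon)s$. Draw $\tau$ with probability proportional to $e^{-x'D(\tau)/8}$, and obtain $\tau_R\in\mathfrak S_R$ by deleting the seeds from its cycles. The triangle inequality gives $D(\tau_R)\le D(\tau)$. Moreover, $\tau$ is determined by $\tau_R$ and the values $\tau(u),\tau^{-1}(u)$ for $u\in R$. Since $\tau^{-1}$ has the law of $\tau$, the Gibbs inequality gives
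$$F^R(x)\ge F(x')+\frac{x'-x}8\mathbb ED(\tau)-2\sum_{u\in R}H(\tau(u)).$$
By Lemma 2, the last sum has mean at most $\eta\big(\frac{x'}4\mathbb ED(\tau)+2F(x')\big)$. Hence $F^R(x)\ge F(x')/2$ w.h.p.

Apply Proposition 3 at both $(1+\varepsilon/2)s$ and $(1+\varepsilon)s$, and take the better bound. The same comparison applies to $p_*$.

**Theorem 1.** Take $k=0$ in Theorem 2. Part 1 follows because $F\le\Sigma$ when $\Sigma\le1/4$. Part 2 follows from $F_-\ge\Sigma/(1+\sqrt\Sigma)$. The statements for independent noise follow from the upper-bound argument above and the bound on $p_*$. ∎

### 5.8 Proofs of Corollaries 1–3

**Corollary 1.** For fixed $a\in(0,1)$,
$$\Sigma((1+a)s_*)\le e^{-as_*d_{\min}/4}\to0,\qquad \Sigma((1-a)s_*)\ge e^{as_*d_{\min}/4}\to\infty.$$
At the two stated times, $s\sim e^{\pm4\varepsilon}s_*$. Apply Theorem 1.

**Corollary 2.** We have $\sum_{u\ne v}d(u,v)=2\sum_j\deg(j)(n-\deg(j))\le n^3/2$. By Jensen's inequality,
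$$\Sigma(x)\ge n(n-1)\exp\Big(-\frac{xn^2}{8(n-1)}\Big).$$
At the stated times $s\le16e^{-4\varepsilon}\log n/n$, so part 2 of Theorem 1 applies.

For the mixing bound, start from the empty graph and let $t=\lfloor(\frac12-a)n^2\log n\rfloor$, with $a\in(0,\frac12)$. By Lemma 1, the edge count is w.h.p. below its stationary mean by order $n^{1+2a}$. Its stationary standard deviation is $O(n)$.

**Corollary 3.** In each part, the value of $s_*$ found below satisfies $s_*\to0$ and $s_*d_{\min}\to\infty$.

(1) A permutation moving $k$ vertices moves at least $k(n-2)/2$ pairs. Their orbits contain at least $k(n-2)/6$ disjoint couples $(e,\tau(e))$. The two states in a couple differ with probability bounded below, independently across couples. A Chernoff bound and a union bound give $\|\Delta_\tau\|^2=\Omega(n|\tau|)$ for all $\tau$, w.h.p. Since $D(\tau)\le n|\tau|$, the graph is $\Omega(1)$-asymmetric.

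For $u,v$ in communities $i,j$, Chernoff bounds give $d(u,v)\sim d_{ij}$ uniformly, where
$$d_{ii}=2\sum_ln_l\Lambda_{il}(1-\Lambda_{il}),\qquad d_{ij}=\frac{d_{ii}+d_{jj}}2+\sum_ln_l(\Lambda_{il}-\Lambda_{jl})^2.$$
Pairs within communities therefore dominate the twin sum, and $s_*\sim\max_i8\log n_i/d_{ii}$.

(2) Here $\Sigma(x)=n(n-1)e^{-(1+o(1))x\bar d/4}$.

(3) Let $\phi_{uv}$ be the angle between two points. W.h.p., $d(u,v)=n\phi_{uv}/\pi+O(\sqrt{n\log n})$ for all pairs. The angles are pairwise independent, with density $n^{\alpha\log\sin\phi+o(1)}$. In particular, the smallest angle is w.h.p. bounded away from zero.

Let $\kappa_*$ be the maximum in the statement, attained at $\phi_*$, and put $x=4\pi\kappa\log n/n$. Then $\Sigma(x)=n^{o(1)}\sum_{u\ne v}n^{-\kappa\phi_{uv}}$. If $\kappa>\kappa_*$, the last sum has polynomially small mean, so $\Sigma(x)\to0$ in probability. If $\kappa<\kappa_*$, Chebyshev's inequality gives $n^{\kappa_*\phi_*+o(1)}$ pairs with angle at most $\phi_*$, so $\Sigma(x)\to\infty$ in probability. ∎
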